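# A Short Proof of the Equilibrium Characterization for Multiple-Query Ranking Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ranking game of Nachimovsky, Tennenholtz, Raiber and Kurland, each of $n\ge2$ publishers divides a document's emphasis among $m$ queries. A document's score for a query rises strictly with the emphasis up to a peak $p$, and ties for first place are split equally. These authors state, with a proof sketch, that a pure Nash equilibrium exists iff $p\le 1/\max\{\lceil 2m/n-1\rceil,1\}$. We give a short and complete proof. Necessity rests on one count of the emphasis that publishers could free without losing utility. Sufficiency follows by cutting a cyclic list of the publishers into nearly equal blocks.

## 1 Introduction

A publisher who wants her document ranked first for several queries has limited space in which to address them. Nachimovsky et al. [1] modeled the resulting competition as a game. Their main theorem (Theorem 3.4 and Corollary 3.5 in [1]) determines when it has a pure Nash equilibrium.

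Suppose that there are $n\ge2$ publishers and $m$ queries, that scores rise strictly up to a peak $p>0$, and that ties are split equally. A document can reach the peak for at most $k=\lfloor1/p\rfloor$ queries, and the theorem says that an equilibrium exists exactly when

$$2m\le n(k+1).$$

The argument outlined in [1] treats two players, $n<m$, and $n\ge m$ in turn. For $n<m$ it relies on two structural properties of equilibria: every query is won with emphasis at least $p$, and no player is the sole winner of two queries. The proofs of these properties are described as technical and are omitted, as is the verification of the proposed equilibrium.

We need neither property. Instead, we define a player's *slack* as the emphasis she would have left if she only matched her strongest rival on each query she wins. Summing the slacks shows that there are no more queries with a sole winner than players with positive slack. This bounds the average utility, which is $m/n$, by $(k+1)/2$.

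The paper contributes the following:

- A proof of necessity by a budget count, the same for all $n\ge2$ and $m$.
- An explicit equilibrium with a direct verification. It also corrects the construction printed in [1], which fails for some parameters (Section 3.3).

## 2 Related Work

The model and the characterization are due to Nachimovsky et al. [1], who built on the single-query analysis of Raifer et al. [3]. All our comparisons are with the arXiv version of [1]. We take from it Lemma 1, the idea of limiting sole wins, the deviation of copying a rival's document, and the round-robin allocation of peak emphases. The leftover emphasis $1-kp$, which our construction uses, appears there in the two-player equilibrium.

Nachimovsky and Tennenholtz [2] restate the theorem with the same two-property outline, and study how added static documents restore stability. They observe that spare emphasis can break a tie below the peak, and that one such tie can be given up to break others. We use both moves in Lemma 3. Their static documents keep a sole winner from lowering her emphasis too far. In our construction a rival's leftover emphasis does this job.

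As noted in [2], the game is a variant of Borel's Colonel Blotto game. For multiplayer Blotto games, see [4] on mixed equilibria and [5] on computational complexity. We are not aware of an earlier complete proof of the characterization, so our point of comparison is the outline in [1, 2]. The proof below relies on no external result.

## 3 Game Theoretic Analysis

### 3.1 Game Definition

The game $G=\langle n,m,p\rangle$ has $n\ge2$ players, queries $1,\dots,m$, and a peak $p\in[0,1]$. The **strategy** of player $i$ is a document $d_i=(d_i^1,\dots,d_i^m)$ with nonnegative entries that sum to at most $1$. The entry $d_i^j$ is her **emphasis** on query $j$, and her score for that query is $f(d_i^j)$.

The function $f$ is strictly increasing on $[0,p]$. Beyond the peak we require only that $f(x)\le f(p)$, which covers both decreasing and constant behavior.

The players with the highest score for a query **win** it and divide one unit of utility equally. A query is **solo** if it has one winner and **shared** otherwise. A player's **utility** is the sum of her shares, so the utilities sum to $m$. A profile of documents is a pure Nash **equilibrium** if no player can strictly increase her utility by changing her own document.

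Equal splitting and this standard notion of equilibrium are the conventions used in the proofs of [1] and made explicit in [2]. Section 3.3 shows that the theorem needs both $n\ge2$ and strict increase.

### 3.2 Game Analysis

A low peak is immediate.

**Lemma 1.** *If $p\le1/m$, then $G$ has an equilibrium.*

*Proof.* Let everyone write $(p,\dots,p)$. Each player gets $1/n$ of every query, and no emphasis scores above her rivals' $f(p)$. ∎

Until Corollary 6, assume that $p>1/m$ and put $k=\lfloor1/p\rfloor$. Thus $1\le k<m$, and a document has emphasis at least $p$ on at most $k$ queries. We first remove emphasis beyond the peak.

**Lemma 2.** *Replacing every entry above $p$ by $p$ turns an equilibrium into an equilibrium.*

*Proof.* Consider a query with an entry above $p$, and let $P$ be the set of players whose emphasis on it is at least $p$. Every member of $P$ wins the query, since otherwise she would gain by moving to $p$. No one else wins it: the winning score would then be below $f(p)$, and a member of $P$ would win alone by moving to $p$. So the winners are $P$ both before and after the replacement, and utilities are unchanged. No score has dropped, so no deviation earns more than it did before. ∎

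Fix an equilibrium with all entries in $[0,p]$. Within this range, the largest emphasis wins. Let $a_j\ge b_j$ be the two largest of $d_1^j,\dots,d_n^j$, counted with multiplicity, and call $a_j$ the **price** of query $j$. The query is solo iff $a_j>b_j$. Let $W_i$ be the set of queries that player $i$ wins, and define her **slack** by

$$\sigma_i=1-\sum_{j\in W_i}b_j.$$

Her budget gives $\sigma_i\ge\sum_{j\in W_i}(a_j-b_j)\ge0$. Call her **loose** if $\sigma_i>0$ and **tight** if $\sigma_i=0$. In particular, the winner of a solo query is loose.

**Lemma 3.**

*(a) If $j\notin W_i$, then $\sigma_i\le a_j$. If a loose player shares query $j$, then $a_j=p$.*

*(b) No shared query has a higher price than any solo query.*

*(c) A tight player has utility at most $(k+1)/2$.*

*Proof.* (a) Player $i$ can withdraw from the queries outside $W_i$ and lower her emphasis on each of her solo queries $j$ to just above $b_j$. This keeps all her shares and makes available any amount less than $\sigma_i$. She would gain if she could use that amount to match the price of a query outside $W_i$, or to break a tie of hers below $p$.

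(b) Otherwise, take a winner of the shared query other than the winner of the cheaper solo query, and swap her emphases on the two. She gains $1$ and loses at most $1/2$.

(c) A tight player wins only shared queries, and her emphases on them sum to $1$. Suppose that she wins at least $k+2\ge3$ queries. Then the two smallest of these emphases are below $p$, and the largest is positive. Giving up the largest and slightly raising the two smallest loses at most $1/2$ and gains at least $1$. Hence she wins at most $k+1$ queries, each worth at most $1/2$. ∎

The next lemma is the main step. Let $S$ be the set of solo queries and $\ell$ the number of loose players.

**Lemma 4.** $|S|\le\ell$.

*Proof.* The total emphasis on a shared query $j$ is at least $b_j$ per winner. On a solo query it is at least $b_j+a_j$. Summing over the queries gives $n\ge\sum_i(1-\sigma_i)+\sum_{j\in S}a_j$, that is,

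$$\sum_{j\in S}a_j\le\sum_i\sigma_i.$$

Assume that $S\ne\emptyset$, and let $t>0$ and $T$ be the lowest and highest prices in $S$. Say that player 1 wins a solo query of price $t$. By Lemma 3(a), every other player has slack at most $t$.

Player 1 does not win every query. If she did, player 2 could copy her document, keeping all her own shares and gaining a share of that solo query. All prices are at most $T$ by Lemma 3(b), so $\sigma_1\le T$ by Lemma 3(a). Since player 1 is one of the $\ell$ loose players,

$$T+(|S|-1)\,t\;\le\;\sum_{j\in S}a_j\;\le\;\sum_i\sigma_i\;\le\;T+(\ell-1)\,t.$$

As $t>0$, the claim follows. ∎

**Theorem 5.** *For $p>1/m$, the game $G$ has an equilibrium iff $2m\le n(k+1)$.*

*Proof of necessity.* By Lemma 2, we may take an equilibrium as above. The utilities sum to $m$, so by Lemma 3(c) it suffices to show that the loose players together earn at most $\ell(k+1)/2$.

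If no loose player shares a query, they earn $|S|\le\ell\le\ell(k+1)/2$. Otherwise, the queries they share have price $p$ by Lemma 3(a), and hence so do all solo queries by Lemma 3(b). Each loose player then wins at most $k$ queries. Counting $1/2$ for each win and another $1/2$ for each solo query, they earn at most $(\ell k+|S|)/2\le\ell(k+1)/2$.

*Proof of sufficiency.* Let $h=\lfloor nk/m\rfloor$ and $r=1-kp$, so that $0\le r<p$. From $2m\le n(k+1)\le2nk$ and $k<m$ we get $1\le h<n$.

Write the list $1,\dots,n$ out $k$ times in a row. Cut it into consecutive blocks $B_1,\dots,B_m$ of length $h$ or $h+1$, with the shorter blocks first. No block repeats a player, so each player lies in exactly $k$ blocks. Singleton blocks occur only if $h=1$. There are then $2m-nk\le n$ of them, namely $B_j=\{j\}$ for $j\le2m-nk$. Define the documents as follows:

- Every player in $B_j$ puts $p$ on query $j$.
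- If $B_j=\{j\}$, then player $j+1$ (player 1 if $j=n$) puts $r$ on query $j$.
- All other entries are zero.

Each player spends at most $kp+r=1$. We check that no player $i$ can gain.

Suppose that $\{i\}$ is not a block. Then every query has a rival of $i$ at the peak. Whatever she writes, she earns from at most $k$ queries, and from query $j$ at most $1/(1+|B_j\setminus\{i\}|)$. On her own $k$ queries she attains this bound, and it is at least $1/(h+1)$. On the others it is at most $1/(h+1)$. So she cannot gain.

Suppose that $B_i=\{i\}$. Her other blocks are pairs, so she earns $1+(k-1)/2=(k+1)/2$. Every query other than $i$ has a rival at the peak, so it yields at most $1/2$, and only for emphasis at least $p$. If she puts that much on fewer than $k$ of these queries, she earns at most $1+(k-1)/2$. If she does so on $k$ of them, she has at most $r$ left for query $i$, where a rival has $r$. She then earns at most $k/2+1/2$. ∎

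In the notation of [1], this is the full characterization.

**Corollary 6.** *For all $n\ge2$, $m\ge1$ and $p\in[0,1]$, the game of Section 3.1 has a pure Nash equilibrium iff*

$$p\le\frac1{\max\{\lceil 2m/n-1\rceil,\,1\}}.$$

*Proof.* The denominator $M$ is an integer with $1\le M\le m$. If $p\le1/m$, then the inequality holds and Lemma 1 gives an equilibrium. Otherwise $k$ is a positive integer, so $p\le1/M$ iff $k\ge M$ iff $k\ge2m/n-1$. Apply Theorem 5. ∎

### 3.3 Role of the leftover emphasis and the assumptions

The entries $r$ win nothing, but they cannot be left out. For $\langle3,4,0.4\rangle$, our construction gives the equilibrium

$$(0.4,\,0,\,0.4,\,0),\qquad(0.2,\,0.4,\,0,\,0.4),\qquad(0,\,0.2,\,0.4,\,0.4).$$

Algorithm 1 of [1] uses only the entries $0$ and $p$, and no such profile is an equilibrium of this game. Indeed, each player has at least $0.2$ unused, and some query receives at most one of the at most six positive entries. If it receives none, any player can win it alone with $0.2$. If it receives one, its winner can lower that entry to $0.2$ and gain by raising one of her zero entries to $0.4$.

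The formula also requires $n\ge2$, since a one-player game always has an equilibrium. Finally, the increase of $f$ on $[0,p]$ cannot be weakened to non-decrease, which is the wording in [2]. Let $f(1)=1$ and $f(x)=0$ for $x<1$, with $n=2$ and $m=3$. The documents $(1,0,0)$ and $(0,1,0)$ earn $3/2$ each, and no deviation earns more, although $p=1>1/2$.

## 4 Conclusions

We proved the characterization of Nachimovsky et al. for two or more publishers, equal splitting of ties, and scores that rise strictly up to their maximum. The proof does not determine the structure of equilibria. It compares the publishers' total slack with the prices of the solo queries, and it matches the resulting bound with a balanced allocation in which leftover emphasis keeps sole winners from deviating.
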